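# PATTERN LEARNING IN GROSSBERG'S NEURAL NETWORKS: A SHORT PROOF AND A CORRECTED PRACTICE CONDITION

Claude

*Autonomous unpublished manuscript*

## Introduction

Grossberg [1] studied a class of functional-differential networks in which any number of sampling cells learn a spatial pattern by Pavlovian conditioning. His main result, [1, Theorem 2], asserts that the relative potentials converge to the pattern if the cells which keep performing also get enough practice. Weaker results were announced in [2]. The proof in [1], which is the only one known to us, sorts the oscillations of a solution into nine cases, proves that an envelope of the memory traces converges, and then iterates an inequality with several error terms.

This paper replaces that analysis by one comparison. Up to an arbitrarily small error, the whole network is dominated by a pair of linear equations, and the larger component of that pair decreases to zero. The oscillations need not be classified, and the solution need not be bounded.

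One correction is unavoidable. The statement in [1] measures practice by one series, the proof uses another, and the identity which links them can fail when the cell with the extreme memory trace changes. **Read literally, Theorems 1 and 2 of [1] are false**, as Proposition 1 below shows. Our Theorem 1 proves all of their conclusions from the series used in Grossberg's proof. It also proves them from the printed series whenever his identity, or just a one-sided bound implied by it, holds. Our Theorem 2 proves the learning conclusions of his two corollaries with no change in their hypotheses.

The pattern variables, the separation of the cells which keep performing, and the idea of estimating one practice interval at a time all come from [1]. The comparison principle goes back to Müller [3] and Kamke [4]. In present terminology the pattern variables form a consensus system with a fixed leader. Moreau [5] treats consensus systems under boundedness and uniform connectivity assumptions which are not available here. Interactions with divergent integral are singled out in [6] and [7], and Angeli and Bliman [8] bound discrete-time consensus by a smaller comparison system. No result of these papers is assumed below.

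## The Networks and Their Interpretation

A) Potentials and Memory Traces

Let $I$ and $J$ be finite sets, and consider a solution on $[0,\infty)$ of

$$\dot x_i=Ax_i+\sum_{j\in J}B_jz_{ji}+\theta_iC, \tag{1}$$

$$\dot z_{ji}=D_jz_{ji}+E_jx_i, \tag{2}$$

where $i\in I$ and $j\in J$. Here $x_i$ is the potential of cell $i$, and $z_{ji}$ is the memory trace in the path from cell $j$ to cell $i$. The unconditioned stimulus (UCS) has continuous intensity $C\ge0$ and pattern weights $\theta_i\ge 0$ with sum $1$. The signals $B_j\ge0$ and $E_j\ge0$ govern performance and learning, respectively.

The coefficients $A,B_j,D_j,E_j$ may be nonlinear functionals involving delays and thresholds. We use only that they are continuous functions of $t$ along the given solution.

Put $x=\sum_ix_i$ and $z_j=\sum_iz_{ji}$. As in [1], the initial data are nonnegative, with $x(0)>0$ and $z_j(0)>0$. The solution stays nonnegative by Lemma 1 below. Hence $\dot x\ge Ax$ and $\dot z_j\ge D_jz_j$, so the totals stay positive. The system is called *bounded* if $x$ and all $z_j$ are bounded.

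B) Pattern Variables

Define $X_i=x_i/x$, $Z_{ji}=z_{ji}/z_j$, and

$$F_j=\frac{B_jz_j}{x},\qquad F=\sum_{j\in J}F_j,\qquad G=\frac Cx,\qquad H_j=\frac{E_jx}{z_j}.$$

Summing (1) and (2) over $i$ gives $\dot x=(A+F+G)x$ and $\dot z_j=(D_j+H_j)z_j$. By the quotient rule,

$$\dot X_i=\sum_{j\in J}F_j(Z_{ji}-X_i)+G(\theta_i-X_i),\qquad \dot Z_{ji}=H_j(X_i-Z_{ji}). \tag{3}$$

The cells which keep performing form the set $J(1)=\{j:\int_0^\infty F_j=\infty\}$.

The amount and the fraction of the total potential supplied by the UCS since time $S$ are

$$f(S,t)=\int_S^tC(v)\exp\Big(\int_v^tA\Big)dv,\qquad p(S,t)=\frac{f(S,t)}{x(t)}.$$

Since $\partial_tf=Af+C$ and $\dot x\ge Ax+C$, we have $0\le p\le1$. Moreover,

$$\partial_tp=G-(F+G)p,\qquad p(S,S)=0. \tag{4}$$

C) Two Measures of Practice

Let $K\subseteq J$ be nonempty. For each $i$, fix a measurable function $m:[0,\infty)\to K$ such that $Z_{m(t),i}(t)=\max_{j\in K}Z_{ji}(t)$, and another which attains the minimum. We call these the upper and lower *selectors* of $K$. The empty set has no selectors. A subscript $m$ is evaluated at the current time, as in $H_m(t)=H_{m(t)}(t)$.

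The theorems of [1] are stated in terms of the functional

$$L[m,g;S,T]=\int_S^TE_m(t)\,g(t)\exp\Big(-\int_S^tD_m\Big)dt .$$

The proof uses the case $h=H_m$ of

$$R[h;S,T]=\int_S^Tp(S,t)\,h(t)\exp\Big(-\int_t^Th\Big)dt .$$

For a fixed cell $j$ the two are simply related. Integrating $\dot z_j=D_jz_j+E_jx$ gives

$$z_j(t)\exp\Big(-\int_S^tD_j\Big)=z_j(S)+L[j,x;S,t], \tag{5}$$

and therefore

$$H_j=\frac d{dt}\log\big(z_j(S)+L[j,x;S,t]\big),\qquad R[H_j;S,T]=\frac{L[j,f(S,\cdot);S,T]}{z_j(S)+L[j,x;S,T]}. \tag{6}$$

In the computation following its equation (57), [1] applies these identities with a selector in place of $j$. But $z_m$ can jump when $m$ switches, and then (5) fails. This is the step that needs correction.

## Mathematical Results

Write $Q_i=\lim_{t\to\infty}X_i(t)$ and $P_{ji}=\lim_{t\to\infty}Z_{ji}(t)$ when these limits exist.

**Theorem 1.** *Let $J(1)\subseteq K\subseteq J$. Suppose that*

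(i) *the UCS persists; that is, $\int_0^\infty G=\infty$; and*

(ii) *each selector $m$ of $K$ gets enough practice; that is, for some increasing divergent sequence $\{S_n\}$, which may depend on $m$, one of the following holds.*

(iia) *For $h=H_m$, or more generally for some measurable $h$ with $0\le h\le H_m$,*

$$\sum_nR[h;S_n,S_{n+1}]=\infty. \tag{7}$$

(iib) *For some numbers $\epsilon_n>0$ and $c\ge1$,*

$$\sum_n\frac{L[m,f(S_n,\cdot);S_n,S_{n+1}]}{\epsilon_n+L[m,x;S_n,S_{n+1}]}=\infty, \tag{8}$$

*and, for every $n$ and almost every $t\in(S_n,S_{n+1})$,*

$$z_m(t)\exp\Big(-\int_{S_n}^tD_m\Big)\le c\,\big(\epsilon_n+L[m,x;S_n,t]\big). \tag{9}$$

*Then all $Q_i$ and $P_{ji}$ exist, and $Q_i=\theta_i$. Moreover, $P_{ji}=\theta_i$ for every $j$ such that $L[j,x;0,\infty]=\infty$.*

Theorem 2 of [1] corresponds to $K=J(1)$, and Theorem 1 of [1] to $K=J$. Both assume a bounded system and (8) with constant $\epsilon_n=\epsilon$. In that setting, let $\bar z$ be a bound for all $z_j$. Then (9) is automatic in each of the following cases.

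I) The identity (5) holds for $m$ on each practice interval, as [1] takes for granted. One may take $c=\max(1,\bar z/\epsilon)$. The same $c$ works whenever $m$ is piecewise constant and $z_m$ has no upward jumps inside these intervals, since (5) then holds as an inequality. This covers selectors which switch only at the times $S_n$.

II) The switching is arbitrary, but $D_j\ge-\gamma E_jx$ for all $j\in K$ and some constant $\gamma\ge0$. Indeed, $W=\exp(-\int_{S_n}^tD_m)$ then satisfies $\dot W\le\gamma E_mxW$, so that $z_mW\le\bar z(1+\gamma L[m,x;S_n,t])$.

The variant for unbounded systems mentioned in [1] takes $\epsilon_n=z_m(S_n)$. There the identity (5), when valid for $m$, gives (9) with $c=1$.

If the UCS arrives at a uniform rate, no condition on selectors is needed.

**Theorem 2.** *Suppose that the system is bounded, and that*

(iii) *there are $\kappa,t_0>0$ such that $f(S,t)\ge\kappa$ whenever $S\ge 0$ and $t\ge S+t_0$; and*

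(iv) *Grossberg's local flow condition holds; that is, each $j$ satisfies at least one of the implications*

$$\int_0^\infty F_j=\infty\ \Rightarrow\ L[j,x;0,\infty]=\infty,\qquad\qquad\int_0^\infty B_j=\infty\ \Rightarrow\ \int_0^\infty E_j=\infty .$$

*Then the conclusions of Theorem 1 hold. In addition, $P_{ji}=\theta_i$ whenever $\int_0^\infty E_j=\infty$.*

These are the learning conclusions of Corollaries 1 and 2 of [1]. We obtain them directly, without passing through (8). The next result shows that (9) cannot be deleted from Theorem 1.

**Proposition 1.** *There is a bounded system (1)–(2), with bounded continuous coefficients and $|I|=|J|=2$, for which $J(1)=J$, condition (i) holds, $L[j,x;0,\infty]=\infty$ for both $j$, and every selector of $J$ is piecewise constant and satisfies (8) for any constant $\epsilon_n=\epsilon>0$, but the limits $Q_i$ do not exist.*

The proofs use three elementary facts. All functions differentiated below are locally absolutely continuous, and differential relations are understood almost everywhere.

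**Lemma 1.** *Let $M(t)$ be a locally bounded matrix with nonnegative off-diagonal entries. If $\dot y\ge My$ on $[T,\infty)$ and $y(T)\ge0$, componentwise, then $y\ge0$ on $[T,\infty)$.*

*Proof.* Put $\nu_k=\max(-y_k,0)$. Where $y_k<0$ we have $\dot\nu_k\le\sum_lM_{kl}\nu_l$, and elsewhere $\dot\nu_k=0$ almost everywhere. So on any bounded interval, $\nu=\sum_k\nu_k$ satisfies $\dot\nu\le\text{const}\cdot\nu$. Since $\nu(T)=0$, it follows that $\nu=0$. ∎

**Lemma 2.** *Let $\lambda$ be a constant. If $y(S)\le\lambda$ and $\dot y\le F(\lambda-y)-Gy$ on $[S,\infty)$, then $y(t)\le\lambda(1-p(S,t))$ for $t\ge S$.*

*Proof.* By (4), the difference $q=\lambda(1-p)-y$ satisfies $\dot q\ge-(F+G)q$ and $q(S)\ge0$. ∎

**Lemma 3.** *If $L[j,x;0,\infty]<\infty$, then $P_{ji}$ exists. Otherwise $\limsup|Z_{ji}-\theta_i|\le\limsup|X_i-\theta_i|$.*

*Proof.* Integrating (2) and dividing by (5) gives

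$$Z_{ji}(t)=\frac{z_{ji}(0)+L[j,X_ix;0,t]}{z_j(0)+L[j,x;0,t]} .$$

In the first case the numerator and denominator increase to finite limits. In the second, $Z_{ji}(t)$ is a weighted average of $Z_{ji}(0)$ and past values of $X_i$, and the weight given to any fixed initial period tends to zero. ∎

*Proof of Theorem 1.* First, (iib) implies (iia). On $(S_n,S_{n+1})$ put $\Lambda(t)=\epsilon_n+L[m,x;S_n,t]$ and $h=\dot\Lambda/(c\Lambda)$. Then $h\le H_m$ by (9). Also

$$\exp\Big(-\int_t^{S_{n+1}}h\Big)=\Big(\frac{\Lambda(t)}{\Lambda(S_{n+1})}\Big)^{1/c}\ge\frac{\Lambda(t)}{\Lambda(S_{n+1})},$$

so each term of (7) is at least $1/c$ times the corresponding term of (8). We may therefore assume (iia).

Fix $i$ and a sign $\sigma=\pm1$, and put $u=\sigma(X_i-\theta_i)$ and $w_j=\sigma(Z_{ji}-\theta_i)$. It suffices to prove that $\limsup u\le0$. The two signs then give $Q_i=\theta_i$, and Lemma 3 gives the rest.

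A) *Reduction to two inequalities.* The function $\phi=\sum_{j\notin K}F_j$ is integrable on $[0,\infty)$, and the numbers $0,u,w_j$ all lie in one interval of length $1$. If $K$ is empty, then (3) gives $\dot u\le\phi-Gu$. Thus $u(t)\le\exp(-\int_T^tG)+\int_T^\infty\phi$ for $t\geq T$, and (i) yields $\limsup u\le0$.

Otherwise let $Y=\max_{j\in K}w_j=w_m$, where $m$ is the upper or lower selector according to the sign $\sigma$. The function $Y$ is locally Lipschitz. At any time $t>0$ where it is differentiable, $\dot Y=\dot w_j$ for $j=m(t)$, because $Y-w_j$ has a minimum at $t$. Since $w_j\le Y$ for $j\in K$, and $w_j\le Y+1$ for all $j$, (3) gives

$$\dot u\le F(Y-u)-Gu+\phi,\qquad\dot Y=H_m(u-Y). \tag{10}$$

B) *Comparison.* Fix $T$, and let $(a,b)$ be the solution on $[T,\infty)$ of the linear system

$$\dot a=F(b-a)-Ga,\qquad\dot b=h(a-b),\qquad a(T)=b(T)=1. \tag{11}$$

With $d=b-a$ this reads $\dot a=Fd-Ga$ and $\dot d=Ga-(F+h)d$. By Lemma 1, $0\le a\le b$. In particular $b$ is nonincreasing, and $\dot b\ge H_m(a-b)$.

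Put $y_1=a-u+\int_T^t\phi$ and $y_2=b-Y+\int_T^t\phi$. Both are nonnegative at $T$, and by (10),

$$\dot y_1\ge F(y_2-y_1)-Gy_1,\qquad\dot y_2\ge H_m(y_1-y_2).$$

Lemma 1 gives $y_1\ge0$, and hence

$$u(t)\le b(t)+\int_T^\infty\phi\qquad(t\ge T). \tag{12}$$

C) *Decay.* Let $t\ge S\ge T$. Since $a(S)\le b(S)$ and $b$ is nonincreasing, Lemma 2 gives $a(t)\le b(S)(1-p(S,t))$. So the decrement $\Delta(t)=b(S)-b(t)$ satisfies

$$\dot\Delta=h(b-a)\ge h\big(b(S)\,p(S,t)-\Delta\big),\qquad\Delta(S)=0,$$

which integrates to $\Delta(t)\ge b(S)R[h;S,t]$. Summing over the practice intervals,

$$1\ \ge\sum_{S_n\ge T}\big(b(S_n)-b(S_{n+1})\big)\ \ge\ b(\infty)\sum_{S_n\ge T}R[h;S_n,S_{n+1}].$$

By (7), $b(\infty)=0$. Now (12) gives $\limsup u\le\int_T^\infty\phi$, and we let $T\to\infty$. ∎

*Remark.* Theorem 1 of [1] also describes (i) and $L[j,x;0,\infty]=\infty$ as necessary for learning from general initial data. To see this, take $\sigma=1$ and suppose that $u(0)$ and all $w_j(0)$ are at least $\eta>0$. Let $g=\eta\exp(-\int_0^tG)$. Lemma 1, applied to $u-g$ and the $w_j-g$, gives $u\ge g$. Then $\dot w_j\ge -H_jw_j$, so $w_j\ge\eta\exp(-\int_0^tH_j)$. For such data $Q_i=\theta_i$ therefore forces (i), and by (6), $P_{ji}=\theta_i$ forces $L[j,x;0,\infty]=\infty$.

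*Proof of Theorem 2.* For $t\ge t_0$ we have $x(t)\ge f(0,t)\ge\kappa$, so $F_j\le(\bar z/\kappa)B_j$ and $H_j\ge(\kappa/\bar z)E_j$. By (6), $\int_0^\infty E_j=\infty$ implies $L[j,x;0,\infty]=\infty$. Either form of (iv) thus gives $L[j,x;0,\infty]=\infty$ for all $j\in J(1)$.

Fix $i$, let $\ell=\limsup|X_i-\theta_i|$, and take $\lambda>\ell$. Define $u,w_j,\phi$ as above, with $K=J(1)$ and either sign. By Lemma 3, for large $S$ we have $u\le\lambda$ and $w_j\le\lambda$ on $[S,\infty)$ for all $j\in J(1)$. By (3), Lemma 2 applies to $u-\int_S^t\phi$. With $\mu=\kappa/\sup x>0$ it gives

$$u(t)\le\lambda(1-\mu)+\int_S^\infty\phi\qquad(t\ge S+t_0).$$

Let $t\to\infty$, then $S\to\infty$, then $\lambda\downarrow\ell$. The two signs give $\ell\le(1-\mu)\ell$, so $\ell=0$. Lemma 3 completes the proof. ∎

*Proof of Proposition 1.* Two cells will pass a wrong memory back and forth, each copying it before the other is retrained.

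Take $I=\{1,2\}$, $J=\{3,4\}$, $\theta=(0,1)$, and $D_3=D_4=D$. Let $x(0)=1$ and $A=-C-\sum_jB_jz_j$, so that $x\equiv1$. With $u=X_1$ and $w_j=Z_{j1}$, the equations become

$$\dot u=\sum_jB_jz_j(w_j-u)-Cu,\qquad\dot w_j=\frac{E_j}{z_j}(u-w_j),\qquad\dot z_j=Dz_j+E_j .$$

Start from $w_3=z_3=z_4=1$ and $u=w_4=0$. We first use piecewise constant $B_j,C,D,E_j$, chosen in rounds $n=1,2,\dots$. Let $\delta_n=2^{-n-4}$. At the start of round $n$, call the cell with the larger $w_j$ the leader $l$, and the other cell $k$. Assume inductively that at this time

$$u,\,w_k<w_l,\qquad0<z_k,\,z_l\le2,\qquad\lambda:=w_l\ge1-2\sum_{r<n}\delta_r>\tfrac78 .$$

The round has five phases. In each, those of $B_j,C,D,E_j$ which are not mentioned are zero.

1. Set $B_l=1$. Then $u$ increases towards $\lambda$. Continue until $u>\lambda-\delta_n$ and the integral of $F_l$ over the phase is at least $1$.

2. Set $D=-1$ and $E_k=1$ for a time $\tau$, and put $s=2e^{-\tau}$. Here $z_k$ tends to $1$ and $w_k$ tends monotonically to $u$, so $l$ still leads. Choose $\tau$ so large that $2s\le\delta_n$ and, at the end, $w_k>\lambda-\delta_n$ and $\frac12\le z_k\le\frac32$. At that time $z_l\le s$.

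3. Set $C=1$ for a time $\log4$. At the end $u\le\frac14$.

4. Set $E_k=E_l=1$ for a time $s$. After elapsed time $t$, each $w_j-u$ has been multiplied by $z_j^0/(z_j^0+t)$, where $z_j^0$ is the value of $z_j$ at the start of the phase. So $w_l$ falls by at least $\frac12(\frac78-\frac14)>2\delta_n$, while $w_k$ falls by at most $2s\le\delta_n$. Hence $k$ takes the lead, with $w_k>\lambda-2\delta_n$. There is exactly one crossing, since $w_k=w_l$ reduces to a linear equation in $t$.

5. Set $E_l=1$ for a time $1$. Then $w_l$ falls further towards $u$, and $k$ still leads.

The inductive assumptions now hold with $k$ and $l$ exchanged. Throughout, $z_j\le2$. The integrals of $G$, of each $F_j$, and of each $E_j$ diverge. Since $D\le0$, we also have $L[j,x;0,\infty]=\infty$. But in every round $u$ exceeds $\frac34$ after phase 1 and is at most $\frac14$ after phase 3. So $Q_1$ and $Q_2$ do not exist.

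It remains to check (8). Since $Z_{j2}=1-Z_{j1}$, every selector follows either the leading cell or the trailing cell. If $S$ is the start of phase 1 or of phase 3, then $f(S,\cdot)=\frac34$ during phases 4 and 5 of the same round.

For the leading cell, take the rounds as practice intervals. Then $E_m$ vanishes outside phase 4, so $L[m,x]=se^\tau=2$ and $L[m,f]=\frac32$. Every term of (8) equals $3/(2\epsilon+4)$.

For the trailing cell, divide each round at the start of phase 3. Over phases 3–5 we have $L[m,x]=1+s$ and $L[m,f]=\frac34(1+s)$, so this term of (8) is at least $3/(4\epsilon+4)$. Both series diverge.

Finally, on each phase $[t_1,t_2]$ multiply all coefficients by $1-\cos\big(2\pi(t-t_1)/(t_2-t_1)\big)$. They become continuous and remain bounded. This only reparametrizes time within each phase, so the states at the ends of the phases and all the integrals above are unchanged. ∎

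## Learning with Arbitrary Positive Path Weights

Let $\beta_{ji}>0$ be arbitrary constants, and consider the weighted network of [1],

$$\dot x_i=Ax_i+\sum_{j\in J}B_j\beta_{ji}z_{ji}+\theta_iC,\qquad\dot z_{ji}=D_jz_{ji}+E_j\beta_{ji}^{-1}x_i .$$

As Grossberg observed, the variables $x_i$ and $\beta_{ji}z_{ji}$ satisfy (1)–(2). Suppose that the hypotheses of Theorem 1 or Theorem 2 hold for these variables. Then $X_i\to\theta_i$, and every ratio $\beta_{ji}z_{ji}/\sum_{k\in I}\beta_{jk}z_{jk}$ converges. Its limit is $\theta_i$ whenever $L[j,x;0,\infty]=\infty$.

## References

[1] Grossberg, S., Pattern Learning by Functional-Differential Neural Networks with Arbitrary Path Weights, in *Delay and Functional Differential Equations and Their Applications* (K. Schmitt, ed.), Academic Press, New York, 1972.

[2] Grossberg, S., Pavlovian Pattern Learning by Nonlinear Neural Networks, Proc. Natl. Acad. Sci. U.S.A., 68 (1971), 828.

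[3] Müller, M., Über das Fundamentaltheorem in der Theorie der gewöhnlichen Differentialgleichungen, Math. Z., 26 (1927), 619.

[4] Kamke, E., Zur Theorie der Systeme gewöhnlicher Differentialgleichungen II, Acta Math., 58 (1932), 57.

[5] Moreau, L., Stability of Continuous-Time Distributed Consensus Algorithms, arXiv:math/0409010 (2004).

[6] Hendrickx, J. M. and J. N. Tsitsiklis, Convergence of Type-Symmetric and Cut-Balanced Consensus Seeking Systems, arXiv:1102.2361 (2011).

[7] Shi, G. and K. H. Johansson, The Role of Persistent Graphs in the Agreement Seeking of Social Networks, arXiv:1112.1338 (2011).

[8] Angeli, D. and P.-A. Bliman, Tight Estimates for Convergence of Some Non-Stationary Consensus Algorithms, arXiv:0706.0630 (2007).
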